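# Pure-Strategy Nash Equilibria in Two-Party Policy Competition with Counted Votes: Classification and Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Lu, Chen and Hung showed that two-party policy competition has a pure-strategy Nash equilibrium (PSNE) if the winning probability is affine in the voters' total utility. They motivated that hypothesis by simulating elections. We analyze the elections themselves. Policies and preferences lie in the unit ball, voters randomize independently according to a common monotone and party-neutral criterion, and the majority wins.

We prove that a criterion guarantees a PSNE for all electorates if and only if it is linear with noise parameter $\xi\ge\xi^*$, where $\xi^*\in[4,12]$ is a universal constant. The only regularity we assume is continuity at the two extreme utility differences. In particular, softmax voting fails for some electorate at every noise level. For linear voters with $\xi\ge12$, we compute an $\varepsilon$-PSNE in a number of real-arithmetic operations polynomial in the number of voters, the dimension and $1/\varepsilon$.

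The main tool is a curvature bound for the probability of a majority that is uniform in the number of voters. It also gives existence on arbitrary compact convex policy spaces, when party utilities are strongly concave and voting probabilities are concave and sufficiently noisy.

## 1 Introduction and Motivation

Deterministic majority rule rarely has an equilibrium in several dimensions, whether parties seek office [Pl67] or care about policy [DF05]. Lin, Lu, Chen and Hung [LLCH26] obtain stability in a model where a voter values a policy by an inner product and a party maximizes the expected utility of its supporters. Like the earlier candidate games [LLC21, LLCH23], their model rests on the *isotonicity hypothesis*: the winning probability is an increasing function of total voter utility. They support it by simulating hardmax, linear and softmax voters.

Counting votes does not produce such a function. If three independent voters choose party $A$ with probabilities $(1+\mu_i)/2$, then $A$ wins with probability
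$$\tfrac12+\tfrac14(\mu_1+\mu_2+\mu_3-\mu_1\mu_2\mu_3). \tag{1}$$
So even with linear voters, a party can improve its odds by redistributing utility. With $n$ voters its payoff is a nonconcave polynomial of degree up to $n+1$, and the planar reduction of [LLCH26] is lost.

This leaves the underlying question open. Is two-party policy competition stable when the votes are counted, and does the answer depend on how voters behave?

### 1.1 Our Contributions

The three criteria that all look isotonic in simulation behave very differently in equilibrium. Below, $\xi$ measures voter noise when preference vectors have norm at most one.

- **Classification (Theorem 1).** A voting criterion, in the sense of Definition 1, guarantees a PSNE for all electorates exactly when it is linear with $\xi\ge\xi^*$. We show $4\le\xi^*\le12$ but do not determine $\xi^*$. Every nonlinear criterion already fails in dimension three.
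- **Curvature of a majority (Theorem 2).** For voting probabilities bounded away from $0$ and $1$, the reciprocal of the winning probability is convex up to a relative error independent of $n$.
- **Further existence results (Theorems 4 and 5).** Softmax voting with $\xi\ge12$ has a PSNE if the electorate is consensus-reachable and its mean preference has norm at least $4/\xi$. We also treat general convex policy spaces with strongly concave party utilities and concave voting probabilities, under a noise condition that does not involve $n$.
- **Computation (Theorem 8).** For linear voters with $\xi\ge12$, a five-parameter grid search finds an $\varepsilon$-PSNE in polynomially many operations, with the dimension part of the input.

The condition $\xi\ge12$ does not make the election close to a coin flip. As $n$ grows, the winning probability can approach a step function, so a perturbation argument would need $\xi$ to grow with $n$.

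**Organization of this paper.** Sect. 2 gives the model and Sect. 3 proves the curvature bound. Sect. 4 and Sect. 5 prove existence and nonexistence. Sect. 6 presents the algorithm, and Sect. 7 lists open questions.

### 1.2 Related Work

**On election games.** The closest work is [LLCH26], whose policy space, utilities, payoffs and voting criteria we keep. There, as in [LLC21, LLCH23], the winning probability is postulated. Here it is derived from the ballots.

**On probabilistic voting.** Classical existence theorems concern expected vote counts [HLO72, LW87], which are linear in the voting probabilities. That objective generally differs from the probability of winning [Pa07]. Policy-motivated parties go back to Wittman [Wi83] and Calvert [Ca85]. The existence results we know for them assume a shape for the winning probability or for an aggregate shock; see [Ro01, Du06]. From this literature we borrow the device of writing a payoff as the winning probability times a utility gain.

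**On sums of Bernoulli variables.** Hoeffding [Ho56] and Gleser [Gl75] compare tail probabilities at a fixed mean. Hillion and Johnson [HJ17], in their proof of the Shepp–Olkin conjecture, bound the quadratic forms $M_j$ of Sect. 3 in terms of the linear forms $L_j$. We need to control a difference of two such quadratic forms, which we do with the Marcus–Lopes inequality [ML57]. The mountain-pass argument in Lemma 2 and the Frank–Wolfe iteration [FW56] in Sect. 6 are standard techniques.

## 2 The Model and Preliminaries

Let $S$ be the closed unit ball of $\mathbb R^k$. An *electorate* is a set $V=V_A\,\dot\cup\,V_B$ of $n$ voters with preference vectors $q_v\in S$. Put $Q_X=\sum_{v\in V_X}q_v$ and $Q=Q_A+Q_B$. Each party $X\in\{A,B\}$ chooses a policy $z_X\in S$. We always write $Y$ for the rival of $X$.

**Definition 1 (voting criterion).** A voting criterion is an odd, nondecreasing function $\sigma:[-2,2]\to[-1,1]$ that is continuous at $\pm2$. Voter $v$ votes for $A$ with probability
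$$\tfrac12+\tfrac12\sigma(\langle z_A-z_B,q_v\rangle)$$
and otherwise for $B$, independently of the other voters.

The criteria of [LLCH26] are:

- *hardmax*, $\sigma(t)=\operatorname{sign}t$;
- *linear*, $\sigma(t)=t/\xi$ with $2\le\xi\le\infty$;
- *softmax*, $\sigma(t)=\tanh(t/(2\xi))$ with $0<\xi<\infty$.

For these, scaling $\xi$ and all $q_v$ together changes nothing, so we do not impose the normalization $\|Q_X\|\le1$. In our units, the simulation in [LLCH26] has $\xi=2$ and $k=1$.

The majority wins, and a fair coin breaks ties. The coin is equivalent to an extra voter with $q_v=0$, so we may assume that $n$ is odd.

Let $W(x)$, for $x\in2S$, be the probability that a party wins when its policy minus its rival's equals $x$. Then $W(-x)=1-W(x)$. The payoff of $X$ is the expected utility of its supporters:
$$R_X=\langle z_Y,Q_X\rangle+W(z_X-z_Y)\,\langle z_X-z_Y,Q_X\rangle. \tag{2}$$
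An *$\varepsilon$-PSNE* is a profile at which no party $X$ can gain more than $\varepsilon\|Q_X\|$ by deviating.

**Definition 2 (stability).** A criterion is *stable* if the game has a PSNE for every electorate in every dimension.

**Theorem 1.** *There is a constant $\xi^*\in[4,12]$ such that a voting criterion is stable if and only if $\sigma(t)=t/\xi$ for some $\xi\in[\xi^*,\infty]$.*

We use two classical facts. Let $e_j$ denote the $j$th elementary symmetric polynomial.

**Fact 1** [ML57]. *For $1\le j\le n$, the functions $e_j^{1/j}$ and $e_j/e_{j-1}$ are concave on $(0,\infty)^n$.*

Since $e_j/e_{j-1}$ is positive and concave on the orthant, it is also nondecreasing in each coordinate.

**Fact 2.** *Let $T$ be a sum of independent Bernoulli variables. Its mass function is log-concave, by Newton's inequalities. Every mode is within $1$ of $\mathbb ET$* [Da64]. *If $\mathbb ET\ge j$ for an integer $j$, then $\Pr(T\ge j)\ge\frac12$* [JS68].

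## 3 The Curvature of the Winning Probability

Let $n=2r+1$. Let $P(p)$ be the probability of at least $r+1$ successes in independent trials with probabilities $p\in(0,1)^n$, and put $\bar p_v=1-p_v$. For $u\in\mathbb R^n$, let $P'$ and $P''$ be the derivatives of $s\mapsto P(p+su)$ at $0$. Define
$$D=\frac{P''}{P}-2\Big(\frac{P'}{P}\Big)^2,\qquad \nu=\max_v\frac{|u_v|}{\min(p_v,\bar p_v)},\qquad \theta=-\frac1P\sum_v\big(p_v-\tfrac12\big)\frac{\partial P}{\partial p_v},$$
and $\theta_-=\max(-\theta,0)$. Note that $D=-P\cdot(1/P)''$.

**Theorem 2.** *The following hold for every odd $n$.*

1. *If all $p_v\in[\delta,1-\delta]$ with $\delta>0$, then $D\le3\nu^2/\delta^2$.*
2. *If all $p_v\in[\frac5{12},\frac7{12}]$, then $D\le(4+2\theta_-)\nu^2$.*
3. *If all $p_v\in[\frac5{12},\frac7{12}]$ and $\theta\ge0.9$, then $D\le-\frac1{10}(P'/P)^2$.*

*Proof.* If $n=1$, then $P''=0$ and all three claims hold. Let $r\ge1$.

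**Step 0: notation.** Let $I_v$ indicate success in trial $v$, and put $T=\sum_vI_v$ and $\pi_j=\Pr(T=j)$. Superscripts on $\pi_j$ denote omitted trials. Set
$$a=\pi_{r-1},\qquad b=\pi_r,\qquad c=\pi_{r+1},$$
$$L_j(u)=\sum_vu_v\pi_j^v,\qquad M_j(u,\tilde u)=\sum_{v\ne w}u_v\tilde u_w\pi_j^{vw}.$$
Abbreviate $L=L_r$ and $M=M_{r-1}$. Since $\partial P/\partial p_v=\pi^v_r$,
$$P'=L(u),\qquad P''=M(u,u)-M_r(u,u).$$

Double counting gives $\sum_vp_v\pi_{j-1}^v=j\pi_j$ and $\sum_v\bar p_v\pi_j^v=(n-j)\pi_j$. Applying this to all trials, and to all but one, yields
$$\begin{aligned}L(p)&=(r+1)c,& L_{r-1}(p)&=rb,& M(p,\cdot)&=rL,\\ L(\bar p)&=(r+1)b,& L_{r-1}(\bar p)&=(r+2)a,& M(\bar p,\cdot)&=(r+1)L_{r-1}.\end{aligned}\tag{3}$$
In particular,
$$2\theta P=(r+1)(b-c). \tag{4}$$

Suppose all odds $p_v/\bar p_v$ lie in $[1/\kappa,\kappa]$, and put $\omega=(\kappa-1/\kappa)/2$. The ratio $\pi_{j+1}/\pi_j$ is $e_{j+1}/e_j$ evaluated at the odds. By monotonicity,
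$$\frac{\pi_{j+1}}{\pi_j}\ge\frac{n-j}{\kappa(j+1)},\qquad\text{and hence}\qquad b\le\kappa c. \tag{5}$$
If $b>c$, log-concavity gives $P\le c/(1-c/b)$. So in all cases
$$\frac1c-\frac1b\le\frac1P. \tag{6}$$

**Step 1: comparing the two quadratic forms.** With coordinatewise division, let
$$H_j(s)=\Big(\prod_vp_v\Big)\,e_{n-j}\Big(\frac{\bar p+su}{p}\Big).$$
At $s=0$, its value and first two derivatives are $\pi_j$, $L_j(u)$ and $M_j(u,u)$. By Fact 1, $\rho=H_{r-1}/H_r$ is concave near $0$. Put
$$\eta=\frac{\rho'(0)}{\rho(0)}=\frac{L_{r-1}(u)}a-\frac{P'}b.$$
Then $|\eta|\le\nu$, because $e_{r+2}/e_{r+1}$ is monotone and homogeneous of degree one.

Differentiating $H_{r-1}=\rho H_r$ twice gives $M(u,u)\le\frac ab\big(2\eta P'+M_r(u,u)\big)$. We use this in two forms:
$$P''\le2\eta P'+\Big(1-\frac ba\Big)M(u,u), \tag{7}$$
$$P''\le2\frac ab\eta P'-\Big(1-\frac ab\Big)M_r(u,u). \tag{8}$$

**Step 2: bounds on each form.** The function $\big(\prod_v\bar p_v\big)e_{r+1}\big((p+su)/\bar p\big)$ has first two derivatives $L(u)$ and $M(u,u)$ at $0$. By Fact 1, $M$ is therefore negative semidefinite on $\ker L$. Write $u=u^\circ+\frac{P'}{(r+1)c}\,p$, so that $u^\circ\in\ker L$. By (3),
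$$M(u,u)=\frac r{r+1}\frac{P'^2}c-N,\qquad N:=-M(u^\circ,u^\circ)\ge0. \tag{9}$$

For a lower bound, put $f_v=u_v/p_v$. Then
$$M(u,u)=\mathbb E\Big[\Big(\sum_vf_vI_v\Big)^2-\sum_vf_v^2I_v;\ T=r+1\Big]\ge-\sum_vf_v^2\,p_v\pi^v_r. \tag{10}$$
The same argument for the $r+1$ failures on the event $T=r$ gives
$$M_r(u,u)\ge-(r+1)b\,\nu^2. \tag{11}$$

Now let $y=\bar p-(b/c)p\in\ker L$. By (3),
$$M(y,y)=-(r+1)a\Delta,\qquad \Delta:=\frac{rb^2}{ac}-(r+2)\ge0.$$
The numbers $y_v/p_v$ lie in an interval of length $2\omega$. They have mean zero under the weights $p_v\pi_r^v$, whose total is $(r+1)c$. Their variance is thus at most $\omega^2$, and (10) applied to $y$ gives
$$a\Delta\le\omega^2c,\qquad\text{that is,}\qquad(r+2)a\ge\frac{rb^2}c-\omega^2c. \tag{12}$$

**Step 3: parts 1 and 2.** Suppose $a\ge b$. Since $b/a\ge c/b$, inequalities (6), (7) and (9) give $P''\le2\eta P'+P'^2/P$. Hence $D\le\eta^2\le\nu^2$.

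Suppose instead $a<b$. Then (8) and (11) give $P''\le2\nu|P'|+(r+1)(b-a)\nu^2$, so
$$D\le\Big(\frac12+\frac{(r+1)(b-a)}P\Big)\nu^2.$$
Use (12) with $b^2/c\ge2b-c$, and then (4) and (5):
$$(r+2)(b-a)\le b+c+\omega^2c+(r-1)(c-b)\le(\kappa+1+\omega^2+2\theta_-)P.$$
In both cases,
$$D\le\big(\tfrac32+\kappa+\omega^2+2\theta_-\big)\nu^2. \tag{13}$$
Part 2 follows with $\kappa=7/5$ and $\omega^2=(12/35)^2<1/8$.

For part 1 we bound $\theta_-$. If $\theta<0$, then $c>b$, so every mode is at least $r+1$. Fact 2 gives $\mathbb ET\ge r$ and then $2P\ge b+P\ge\frac12$. Also $|\mathbb Ee^{itT}|\le e^{-n\delta\sin^2(t/2)}$. By Fourier inversion and $\sin^2\psi\ge1-\cos\psi$ on $[0,\pi/2]$,
$$c-b\le\frac4\pi\int_0^{\pi/2}\sin\psi\;e^{-n\delta\sin^2\psi}\,d\psi\le\frac4{\pi n\delta}.$$
Since $r+1\le2n/3$, (4) gives $\theta_-\le2/\delta$. With $\kappa=1/\delta-1$, the factor in (13) is at most $\frac12+\frac5\delta+\frac1{4\delta^2}\le\frac3{\delta^2}$.

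**Step 4: part 3.** Here $(r+1)(b-c)\ge1.8P$ and $b-c\le0.4c$. Together with (5), this gives
$$r+1\ge4.5\,\frac Pc,\qquad \frac Pc\ge F(r):=1+\frac{5r}{7(r+2)}\Big(1+\frac{5(r-1)}{7(r+3)}\Big).$$
The function $F$ is increasing and at least $1$, so $r\ge4$. Next, $F(4)>1.6$ gives $r\ge7$, and $F(7)=113/63$ gives $r\ge8$. Since $F(8)=141/77$, we have $P\ge1.83c\ge1.3b$.

It follows that $(r+1)(b-c)\ge b$, that is, $rb/c\ge r+1$. By (12),
$$(r+2)(a-b)\ge\frac{rb}c(b-c)-2b-\omega^2c\ge\Big(1.8-\frac2{1.3}-\frac1{8\cdot1.8}\Big)P\ge0.19P.$$
Hence $a>b>c$, $\Delta\le1/8$ and $(r+1)(a-b)\ge0.17P$.

By (3), and by Cauchy–Schwarz for $-M$ on $\ker L$,
$$\eta=\frac{M(y,u^\circ)}{(r+1)a}+\frac{1+\Delta}{(r+1)b}P',\qquad M(y,u^\circ)^2\le(r+1)a\Delta N.$$
Substitute this and (9) into (7), using $rb/(ac)=(r+2+\Delta)/b$:
$$P''\le\Big[\frac r{r+1}\Big(\frac1c-\frac1b\Big)+\frac\Delta{(r+1)b}\Big]P'^2+2|P'|\sqrt{\frac{\Delta N}{(r+1)a}}-\frac{a-b}aN.$$
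For every $N\ge0$, the last two terms sum to at most $\Delta P'^2/((r+1)(a-b))$. With (6) and $(r+1)b\ge1.8P$, we obtain
$$P''\le\Big(1+\frac1{8\cdot1.8}+\frac1{8\cdot0.17}\Big)\frac{P'^2}P\le1.9\,\frac{P'^2}P.\qquad\blacksquare$$

## 4 The Existence of PSNE

### 4.1 Linear Voters

Assume $\sigma(t)=t/\xi$ with $\xi\ge12$. Choose unit vectors $\hat Q_X$ with $Q_X=\|Q_X\|\hat Q_X$. For $0<\tau\le\frac12$, define
$$G_X(x)=\langle x,\hat Q_X\rangle-\tau\|x\|,\qquad f_X=WG_X.$$
In the *$\tau$-game*, party $X$ receives $f_X(z_X-z_Y)$. By (2), any equilibrium for $\tau=0$ is a PSNE of the original game.

We drop the subscript $X$ when one party is fixed. On the convex set $\Omega=\{x\in2S:G(x)>0\}$, put $\phi=\log f$ and $g=\nabla\phi$.

The first lemma says that wherever a level set of $f$ bends the wrong way, it bends less than a unit sphere.

**Lemma 1.** *Let $x\in\Omega$, let $d$ be a unit vector, and put $\ell=\partial_d\log W$ and $\gamma=\partial_d\log G$. Then*
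$$\partial_d^2\phi\le\|g\|-\frac{\tau G^2}{200}+|\ell-\gamma|\,|\langle g,d\rangle|. \tag{14}$$

*Proof.* We have $\langle g,d\rangle=\ell+\gamma$, and so
$$\partial_d^2\phi=\Big(\frac{\partial_d^2W}W-2\ell^2\Big)+\frac{\partial_d^2G}G+(\ell-\gamma)\langle g,d\rangle. \tag{15}$$
Apply Theorem 2 with $p_v=\frac12+\langle x,q_v\rangle/(2\xi)\in[\frac5{12},\frac7{12}]$ and $u_v=\langle d,q_v\rangle/(2\xi)$. The first term of (15) is $D$, and $\nu\le\frac1{10}$. Since $G$ is homogeneous of degree one,
$$1-\theta=\langle g,x\rangle\le2\|g\|. \tag{16}$$

If $\theta<0.9$, part 2 gives
$$D\le\frac{4+2\theta_-}{100}\le\frac{1-\theta}2-\frac1{100}\le\|g\|-\frac1{100}.$$
As $G$ is concave and $\tau G^2\le2$, (14) follows.

If $\theta\ge0.9$, write $d=tx+d_\perp$ with $d_\perp\perp x$. Then $\partial_d^2G=-\tau\|d_\perp\|^2/\|x\|$, and part 3 gives
$$\partial_d^2\phi\le0.9(\ell-\gamma)\langle g,d\rangle-\frac{\gamma^2}{10}-\frac{\tau\|d_\perp\|^2}4.$$
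Since $\gamma=t+\langle\hat Q,d_\perp\rangle/G$, we have
$$1\le2|t|+\|d_\perp\|\le\frac4G\big(|\gamma|+\|d_\perp\|\big).$$
Thus $\gamma^2+\|d_\perp\|^2\ge G^2/32$, and the two negative terms sum to at most $-\tau G^2/160$. ∎

Given $0<\beta\le1$, choose $\Lambda\ge200/(\tau\beta^2)$ as follows. On $\{x\in2S:G\ge\beta/2\}$, the first three derivatives of $\log W$, $\log G$ and $\phi$ along unit vectors must be at most $\Lambda/2$ in absolute value. The function $W$ is a sum of products of the $p_v$ and $\bar p_v$, so
$$|\partial_d^jW|\le(n/10)^jW\qquad\text{and}\qquad W\ge e^{-n}. \tag{17}$$
Also $\|x\|\ge G(x)$. Hence $\Lambda=C(n/(\tau\beta))^3$ works for an absolute constant $C$.

Let $K\subseteq2S$ be a closed ball of radius in $[0,1]$. For $x\in K\cap\Omega$, put $\operatorname{gap}_K(x)=\max_{y\in K}\langle g(x),y-x\rangle$. Call $x$ *stationary* if its gap is zero.

**Lemma 2.** *If $K$ meets $\Omega$, then $f$ has a unique maximizer $x^*$ on $K$. Moreover, let $0<h\le1/(10\Lambda^3)$. Every $x\in K$ with $G(x)\ge\beta$ and $\operatorname{gap}_K(x)\le h^4$ satisfies $\|x-x^*\|\le h$.*

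*Proof.* Take such an $x$, and let $v$ maximize $\langle g,\cdot\rangle$ on $K$, where $g=g(x)$. The radius is at most one, so
$$\langle g,v-y\rangle\ge\tfrac12\|g\|\,\|v-y\|^2\qquad\text{for all }y\in K.$$
Taking $y=x$ gives $\|g\|\,\|v-x\|\le\sqrt\Lambda\,h^2$. Taking $y=x+hd\in K$ with $\|d\|=1$ then gives
$$s:=\langle g,d\rangle\le s_0:=2\Lambda h^2-\tfrac12\|g\|h.$$
By Taylor's theorem and (14),
$$\phi(y)-\phi(x)\le hs+\frac{h^2}2\Big(\|g\|-\frac1\Lambda+\Lambda|s|\Big)+\Lambda h^3.$$
The right side increases with $s$, and $|s_0|\le\Lambda h$. It is therefore at most $4\Lambda^2h^3-h^2/(2\Lambda)<0$.

This has two consequences. First, $f$ has a local maximizer on $K$, and hence a stationary point, within distance $h$ of $x$. Second, every stationary point is a strict local maximizer, since the argument applies to it for all small $\beta$ and $h$. A global maximizer is stationary, so it remains to show that there is only one stationary point.

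Suppose $x_0\ne x_1$ are stationary. Let $m$ be the supremum of those $t$ for which both lie in one connected component of $K\cap\{f\ge t\}$. The segment between them shows $m>0$. For $t<m$ these components are nested, compact and connected. Their intersection $\mathcal C$ is thus compact and connected, contains $x_0$ and $x_1$, and has $f\ge m$.

A stationary point in $\mathcal C$ is a strict local maximizer and is not isolated in $\mathcal C$, so $f>m$ there. Let $\Gamma(x)=\operatorname{proj}_K(x+\epsilon\nabla f(x))$. For small $\epsilon>0$, this continuous map fixes the stationary points of $\mathcal C$ and strictly increases $f$ at all its other points. Then $\Gamma(\mathcal C)$ is compact and connected, contains $x_0$ and $x_1$, and has $f>m$ throughout. This contradicts the choice of $m$. ∎

**Theorem 3.** *Under the linear criterion with $\xi\ge12$, every electorate has a PSNE. The same holds in every $\tau$-game.*

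*Proof.* Against $z_Y$, party $X$ maximizes $f_X$ on $K=S-z_Y$, which contains $0$. If $K$ meets $\Omega$, the maximizer is unique by Lemma 2. Otherwise the maximizers form the convex set $K\cap\{G\ge0\}$. Payoffs are continuous, so Kakutani's theorem gives a PSNE of the $\tau$-game. As $\tau\to0$ the payoffs converge uniformly, and any limit point of these equilibria is a PSNE of the original game. ∎

### 4.2 Softmax Voters in a Leaning Electorate

Following [LLCH26], an electorate is *consensus-reachable* if $\langle Q_A,Q\rangle\ge0$ and $\langle Q_B,Q\rangle\ge0$.

**Theorem 4.** *Under the softmax criterion with $\xi\ge12$, every consensus-reachable electorate with $\|Q\|\ge4n/\xi$ has a PSNE.*

*Proof.* The proofs of Lemma 2 and Theorem 3 need only (14) and the smoothness and positivity of $W$. We verify (14). Choose $\hat Q_X=Q/\|Q\|$ if $Q_X=0$.

Here $p_v=1/(1+e^{-\langle x,q_v\rangle/\xi})\in[\frac5{12},\frac7{12}]$. Put $\kappa_v=p_v\bar p_v\pi_r^v$ and $\kappa^*=\max_v\kappa_v$. The identity $\pi_r^v=p_w\pi^{vw}_{r-1}+\bar p_w\pi^{vw}_r$ gives
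$$\kappa_v/\kappa_w\le\max(p_v/p_w,\ \bar p_v/\bar p_w)\le e^{2/\xi}.$$
Hence
$$\nabla W=\frac1\xi\sum_v\kappa_vq_v=\frac{\kappa^*}\xi(Q+E),\qquad\|E\|\le\frac{2n}\xi\le\frac{\|Q\|}2.$$

So $\nabla W$ is within $30^\circ$ of $Q$. Likewise $\nabla G$ is within $30^\circ$ of $\hat Q_X$. The angle between the two gradients is at most $150^\circ$, which gives
$$\|g\|\ge\tfrac12\max\big(\|\nabla\log W\|,\|\nabla\log G\|\big)\ge\tfrac14.$$
The last step uses $\langle\nabla\log G,x\rangle=1$.

Since $|\partial_d^2p_v|\le p_v\bar p_v\|q_v\|^2/\xi^3$, the curvature of the $p_v$ adds at most $n\kappa^*/\xi^3\le\|\nabla W\|/(2\xi)$ to $\partial_d^2W$. Part 1 of Theorem 2, with $\delta=\frac5{12}$ and $\nu\le\frac1{12}$, now bounds the first term of (15) by
$$0.12+\|g\|/12\le\|g\|-0.01.$$
This gives (14). ∎

### 4.3 General Policy Spaces

Let $Z\subseteq\mathbb R^k$ be nonempty, compact and convex. Voters independently choose $A$ with probabilities $p_v(z_A,z_B)\in[\delta,1-\delta]$, where $\delta>0$. Assume each $p_v$ is $C^2$, concave in $z_A$, convex in $z_B$, and $\lambda$-Lipschitz in each argument. This allows partisan biases and different voter types.

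Party $X$ receives $U_X(z_X)+w_X$ if it wins and $U_X(z_Y)$ if it loses. Here $U_X$ is $C^2$ and $m$-strongly concave, and $w_X\ge0$ is an office rent. Let $H\ge\max U_X-\min U_X+w_X$ for both parties.

**Theorem 5.** *If $3\lambda^2H<m\delta^4$, this majority election has a PSNE, whatever the number of voters.*

*Proof.* Fix $z_Y$. Party $X$ maximizes $PG$, where $P$ is its winning probability and $G=U_X+w_X-U_X(z_Y)$. If $\max G=0$, the best responses form the convex set $\{G\ge0\}$.

Otherwise, consider a unit-speed segment in $\{G>0\}$. The probabilities of voting for $X$ are concave along it, so their curvature contributes a nonpositive term to $P''$. At a critical point of $\log(PG)$, part 1 of Theorem 2 gives
$$(\log PG)''=\frac{P''}P-2\Big(\frac{P'}P\Big)^2+\frac{G''}G\le\frac{3\lambda^2}{\delta^4}-\frac mH<0.$$
No such segment has an interior minimum, so the best response is unique. Kakutani's theorem applies. ∎

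## 5 Bad News for the Other Criteria

### 5.1 A Counterexample for Every Nonlinear Criterion

**Theorem 6.** *For every nonlinear voting criterion, some electorate in $\mathbb R^3$ has no PSNE.*

*Proof.* By continuity at $\pm2$, there is $b_0<2$ such that $\sigma$ is not linear on $(-b_0,b_0)$. Define
$$J(b,h)=\sigma(b+2h)-2\sigma(b+h)+2\sigma(b-h)-\sigma(b-2h),$$
which is even in $b$. We claim that there are arbitrarily small $h>0$ with $J(b,h)\ne0$ for some $b\in(0,b_0]$.

Suppose not. Convolve $\sigma$ with an even smooth kernel supported in $[-\epsilon,\epsilon]$. On $|b|<b_0-\epsilon$ the result has vanishing third differences for all small $h$, so its third derivative is zero. It is odd, and hence linear. Letting $\epsilon\to0$ shows that $\sigma$ is linear almost everywhere on $(-b_0,b_0)$. By monotonicity it is linear everywhere on that interval, a contradiction.

*The electorate.* Fix $s_0\in(0,1)$ with $1+s_0>b_0$, and put $t_0=\sqrt{1-s_0^2}$. Choose $(b,h)$ as in the claim, with $h$ so small that $\alpha=b/(1+s_0)$ and $\beta=2h/t_0$ satisfy $\alpha^2+\beta^2\le1$. Let $d_1,d_2,d_3\in\mathbb R^2$ be unit vectors at angles of $120^\circ$. For each $i$, give $A$ exactly $N$ supporters with preference $(\alpha,\beta d_i)$, and give $B$ exactly $N$ supporters with preference $(-\alpha,\beta d_i)$.

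Then $Q_A=-Q_B=(3N\alpha,0)$, so the game is zero-sum. Encode $z_A=(s,y)$ and $z_B=(-s',y')$ by $z=(s,y)$ and $z'=(s',y')$. The normalized payoff of $A$ is
$$\Phi(z,z')=(s+s')\,W(s+s',\,y-y')-s'.$$

*Symmetries.* Exchanging the two groups gives $W(t,y)=W(-t,y)$, and hence $W(t,-y)=1-W(t,y)$. Thus $\Phi(z,z')=-\Phi(z',z)$. A PSNE would therefore have value zero and would provide a $z'$ with $\Phi(\cdot,z')\le0$ on $S$.

Reflection in the line $\mathbb Rd_i$ permutes the voters, so $W(t,y)=W(t,-y)=\frac12$ whenever $y\perp d_i$. Consequently $\Phi(z,z')=(s-s')/2$ whenever $y-y'\perp d_i$.

*Every $z'$ is beaten.* There are three cases.

1. If $y'\ne0$, some line $y'+d_i^\perp$ contains a point $y$ with $\|y\|<\|y'\|$. Take $s=\sqrt{1-\|y\|^2}>s'$.
2. If $y'=0$ and $s'<1$, take $z=(1,0)$.
3. If $z'=(1,0)$, take $z=(s_0,\pm t_0d_1)$. The expected vote margin of $A$ is $\pm NJ(b,h)$, and its variance is at most $6N$. Choose the sign that makes the margin positive. By Chebyshev's inequality, $\Phi(z,z')\to s_0>0$ as $N\to\infty$.

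So there is no PSNE for large $N$. ∎

**Remark.** In this example all policies have the same total utility, yet one wins with probability close to one against another. For continuous $\sigma$, nonexistence survives small perturbations of the $q_v$, because a limit of equilibria is an equilibrium.

### 5.2 A Counterexample for Responsive Linear Voters

**Theorem 7.** *Under the linear criterion with $2\le\xi<4$, some electorate of three voters in $\mathbb R^2$ has no PSNE.*

*Proof.* Choose $\alpha\in(\frac14,\frac1\xi)$ and $\beta>0$ with $\alpha^2+\beta^2\le\xi^{-2}$. Choose $0<\gamma<\min(2\alpha-\frac12,\frac1\xi)$. Party $A$ has one supporter $\xi(\gamma,0)$, and $B$ has the two supporters $\xi(-\alpha,\pm\beta)$.

Write $z_X=(s_X,y_X)$ and $z_A-z_B=(s,y)$. By (1),
$$W=\tfrac12-\tfrac14(2\alpha-\gamma)s-\tfrac14\gamma s(\alpha^2s^2-\beta^2y^2).$$
Party $A$ maximizes $sW$, and $B$ maximizes $s(1-W)$.

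Consider a PSNE. Copying the rival earns zero, so $s\ge0$. If $s=0$, at least one party can move to a point near its rival with $s>0$ and earn a positive payoff. Hence $s>0$.

For fixed $s>0$, party $A$ strictly prefers larger $|y|$ and $B$ strictly prefers smaller $|y|$. Optimality for $A$ forces $\|z_A\|=1$ and $y_Ay_B\le0$. Optimality for $B$ then forces $y_B=0$.

If $y_A\ne0$, party $B$ can move to $(s_B\sqrt{1-\epsilon^2},\,\epsilon\operatorname{sign}y_A)$. This gains an amount of order $\epsilon$ and loses $O(\epsilon^2)$. So $y_A=0$ and $z_A=(1,0)$.

On $y=0$, the payoff $s(1-W)$ increases strictly for $s>0$, so $z_B=(-1,0)$. But at $(s,y)=(2,0)$,
$$\partial_s(sW)=\tfrac12-2\alpha+\gamma-8\gamma\alpha^2<0,$$
so $A$ gains by moving inward. ∎

### 5.3 Proof of Theorem 1

By Theorem 6, only linear criteria can be stable. Let $\Xi$ be the set of $\xi\in[2,\infty]$ for which $t/\xi$ is stable. Theorems 3 and 7 give $[12,\infty]\subseteq\Xi\subseteq[4,\infty]$.

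If $\xi'\in\Xi$ and $\xi'<\xi<\infty$, then voters $q_v$ with parameter $\xi$ define the same game, up to scale, as voters $(\xi'/\xi)q_v$ with parameter $\xi'$. So $\xi\in\Xi$. Finally, $\Xi$ is closed, since for a fixed electorate a limit of equilibria is an equilibrium. Take $\xi^*=\min\Xi$. ∎

## 6 A Grid Search in Any Dimension

We return to linear voters with $\xi\ge12$. Equilibria need not lie in $\Pi=\operatorname{span}(\hat Q_A,\hat Q_B)$, and a grid on $S$ has size exponential in $k$. We search instead over balls centered in $\Pi$. For $a,b\in S\cap\Pi$ and $t\in[0,1]$, put
$$K(a,b,t)=(1-t)a-b+tS\subseteq2S.$$
This ball contains $a-b$ and is described by at most five real parameters.

**Lemma 3.** *Let $(z_A,z_B)$ be a PSNE of the $\tau$-game in which both payoffs are positive. For some party $X$ and some $t\in[0,1]$, the vector $z_X-z_Y$ maximizes $f_X$ on $K(a,b,t)$. Here $a$ and $b$ are the projections of $z_X$ and $z_Y$ onto $\Pi$, and $z_X-z_Y=(1-t)a-b+tz_X$.*

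*Proof.* Stationarity gives $g_X(z_X-z_Y)=\lambda_Xz_X$ with $\lambda_X\ge0$, for both parties. Let $y_A$, $y_B$ and $w$ be the components of $z_A$, $z_B$ and $\nabla W(z_A-z_B)$ orthogonal to $\Pi$. Since $\nabla W$ is even, the two conditions give
$$w=\lambda_A'y_A+c_A(y_A-y_B)=\lambda_B'y_B+c_B(y_B-y_A),$$
where $\lambda_X'\ge0$ and $c_X>0$. Therefore
$$(\lambda_A'+c_A+c_B)\,y_A=(\lambda_B'+c_A+c_B)\,y_B.$$

Label the parties so that $y_Y=(1-t)y_X$ with $t\in[0,1]$. Then $K(a,b,t)=(1-t)z_X+tS-z_Y$. This ball contains $z_X-z_Y$ and lies in $S-z_Y$, on which $z_X-z_Y$ maximizes $f_X$. ∎

For $0<\varepsilon\le1$, set
$$\tau=\Big(\frac\varepsilon{100n}\Big)^2,\qquad\beta=\frac{\tau^2}{4n^2},\qquad h=\frac1{10\Lambda^3},\qquad\eta=\frac{h^4}{2\Lambda},\qquad\zeta=\frac{h^4}{8\Lambda},$$
with $\Lambda$ as in Sect. 4.1. The *regret* of a profile is the largest gain from a unilateral deviation in the $\tau$-game.

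> **Algorithm `Climb`$(X,K,x_0)$**, for $x_0\in K$ with $G_X(x_0)\ge\tau^2/n$
>
> 1. Set $x\gets x_0$.
> 2. While $\operatorname{gap}_K(x)>h^4$, let $v$ maximize $\langle g_X(x),\cdot\rangle$ on $K$ and set $x\gets x+\eta(v-x)$.
> 3. Return $x$.

> **Algorithm `Ball-Search`**
>
> 1. Start a list with the profiles $(\hat Q_A,\hat Q_A)$ and $(\hat Q_B,\hat Q_B)$.
> 2. Let $a,b$ range over a $\zeta$-net of $S\cap\Pi$, and $t$ over a $\zeta$-net of $[0,1]$. For each party $X$ with $G_X(a-b)\ge\tau^2/n$, compute $x_X=$ `Climb`$(X,K(a,b,t),a-b)$ and put $x_Y=-x_X$.
> 3. For each such pair, take each party $Z$ with $G_Z(x_Z)>0$ and $g_Z(x_Z)\ne0$. List the profile in which $Z$ plays $z=g_Z(x_Z)/\|g_Z(x_Z)\|$ and its rival plays $\operatorname{proj}_S(z-x_Z)$.
> 4. Estimate each listed profile's regret within $4\tau$, and return a profile with the least estimate.

**Lemma 4.** *`Climb` stops after $\operatorname{poly}(n/\varepsilon)$ iterations, within distance $h$ of the maximizer of $f_X$ on $K$.*

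*Proof.* We first show that $G(x)\ge\beta$ throughout. One step changes $G$ by at most $4\eta\le\beta/2$, so only the case $G(x)<2\beta$ matters. In that case, $G(x_0)\ge4n\beta$ and the concavity of $G$ give
$$\langle\nabla\log G,x_0-x\rangle\ge2n-1.$$
Also $\langle g,v-x_0\rangle\ge0$, so (17) gives $\langle\nabla\log G,v-x_0\rangle\ge-n/5$. The step therefore raises $\log G$ by at least $\frac45\eta-\Lambda\eta^2>0$.

Every step raises $\phi$ by at least $\eta h^4-\Lambda\eta^2=h^8/(4\Lambda)$. Since $\log\beta-n\le\phi\le\log2$, the number of steps is polynomial. Lemma 2 gives the accuracy. ∎

**Theorem 8.** *Under the linear criterion with $\xi\ge12$, `Ball-Search` returns an $\varepsilon$-PSNE. It uses $\operatorname{poly}(n,k,1/\varepsilon)$ real-arithmetic operations, including comparisons and square roots.*

*Proof.* The values $W$ and $\nabla W$ are computed by dynamic programming over the voters, and the nets have polynomial size. By (17), each $f_X$ is $2n$-Lipschitz on $2S$.

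*Estimating regret.* Put $\varrho=\|\hat Q_X-z_Y\|$. If $\varrho<4\tau$, the best-response value of $X$ lies in $[0,4\tau]$. Otherwise
$$G_X(\hat Q_X-z_Y)\ge\varrho^2/2-\tau\varrho\ge4\tau^2. \tag{18}$$
Started from this point, `Climb` on $S-z_Y$ finds the best-response value within $2nh\le\tau$. This implements Step 4.

*A good candidate is listed.* Let $z^*$ be a PSNE of the $\tau$-game. We show that some listed profile is within $3\sqrt\tau$ of $z^*$ in each policy.

Suppose first that $\|\hat Q_X-z_Y^*\|<4\tau$ for some $X$. Equilibrium payoffs are nonnegative, so $\langle z_X^*,\hat Q_X\rangle\ge\langle z_Y^*,\hat Q_X\rangle\ge1-4\tau$. Hence $\|z_X^*-\hat Q_X\|\le\sqrt{8\tau}$, and $(\hat Q_X,\hat Q_X)$ is such a profile.

Otherwise (18) holds for both parties, and both payoffs are positive. Put $x_X^*=z_X^*-z_Y^*$. Stationarity, the concavity of $G_X$ and (17) give
$$\frac{4\tau^2}{G_X(x_X^*)}-1\le\frac n5,\qquad\text{so}\qquad G_X(x_X^*)\ge\frac{3\tau^2}n.$$
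Take $X,a,b,t$ from Lemma 3, and a net triple $(a',b',t')$ within $\zeta$ in each entry. Since $G_X(a-b)\ge G_X(x_X^*)$, this triple passes the test in Step 2.

The maps $z\mapsto(1-t)a-b+tz$ and $z\mapsto(1-t')a'-b'+t'z$ differ by at most $4\zeta$ on $S$. The first sends $z_X^*$ to the stationary point $x_X^*$. So the second sends $z_X^*$ to a point whose gap in $K(a',b',t')$ is at most $8\Lambda\zeta=h^4$. By Lemmas 2 and 4, the output of `Climb` is within $2h+4\zeta\le3h$ of $x_X^*$.

Since $\nabla W$ is even, some party $Z$ has $\langle\nabla W(x_Z^*),x_Z^*\rangle\ge0$, that is, $\theta\le0$. By (16), $\|g_Z(x_Z^*)\|\ge\frac12$, so $z_Z^*$ is the unit vector along $g_Z(x_Z^*)$. The profile listed for $Z$ in Step 3 is then within $6\Lambda h+3h\le\tau$ of $z^*$ in each policy.

*Accuracy.* Moving each policy by at most $3\sqrt\tau$ changes the regret by at most $18n\sqrt\tau$. The output thus has regret at most $18n\sqrt\tau+8\tau$. Passing from the $\tau$-game to the normalized original game adds at most $2\tau$. The total is below $\varepsilon$. ∎

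## 7 Concluding Remarks

Two-party policy competition does not need the isotonicity hypothesis to be stable. When the votes are counted, stability holds for every electorate exactly when voters respond linearly and with enough noise. We close with three questions.

**The threshold.** We have proved only $4\le\xi^*\le12$. We conjecture that $\xi^*=4$, so that three voters are the worst case.

**Faster computation.** The polynomial in Theorem 8 has high degree. Can the dependence on $1/\varepsilon$ be made polylogarithmic?

**More parties.** The proof of Theorem 2 uses the fact that two-party vote counts are elementary symmetric polynomials. Does a similar bound hold for the probability of winning a plurality among three or more parties?
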